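\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\T{{\mathbb T}}
\def\dE{{\mathbb E}}
\def\dP{{\mathbb P}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cW{{\mathcal W}}
\def\CO{{\mathcal O}}
\def\one{{\bf 1}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\title[Resonances and edge states in Gaussian large deviations]{Resonances and edge states in the large deviations of Gaussian sequences with piecewise continuous spectral density}
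\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a centered stationary real Gaussian sequence whose spectral density has finite one-sided limits at every point. We prove that its empirical process satisfies a large deviation principle, and we identify the rate function when the logarithm of the density is integrable. In that case, the rate function is the one of Donsker and Varadhan if and only if no nonempty sum of frequencies at which the density jumps upward, repetitions being allowed, vanishes modulo $2\pi$. Otherwise, it contains an additional nonlocal term and it is not affine. We give an example where it is not convex. The principle holds jointly with any continuous additive functional of finite range which is asymptotically homogeneous of degree two. The joint rate function involves nonlinear analogues of the extrema of the spectrum of a product of Toeplitz operators.
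\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a bounded, real and even function on $\T=\R/2\pi\Z$, with Fourier coefficients $\widehat f_k$. We write $L(f)$, $T(f)$ and $T_n(f)$ for the matrix $(\widehat f_{j-k})$ with indices in $\Z$, in $\N=\{0,1,\ldots\}$ and in $\{0,\ldots,n-1\}$ respectively. If $X=(X_k)_{k\in\Z}$ is a centered stationary real Gaussian sequence with spectral density $g$, then $T_n(g)$ is the covariance matrix of $X^{(n)}=(X_0,\ldots,X_{n-1})$. Large deviation principles (LDP) for such a sequence have mainly been studied for two objects,
\begin{equation}\label{two}
\frac1n\sum_{k=0}^{n-1}\delta_{\tau^kX}
\qquad\text{and}\qquad
\frac1n\big\<X^{(n)},T_n(f)X^{(n)}\big\>,
\end{equation}
where $\tau$ is the shift. The first one is the empirical process, which governs all bounded continuous additive functionals at once. The second one is a Toeplitz quadratic form.

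Donsker and Varadhan \cite{DV} proved the LDP for the empirical process when $g$ is continuous and $\log g$ is integrable. Their rate function is an explicit affine functional $H_g$, recalled in \eqref{defH}. The theorem was extended by Steinberg and Zeitouni \cite{SZ}, Baxter and Jain \cite{BJ}, and Bryc and Dembo \cite{BD95}, always for continuous densities. It is also shown in \cite{BD95} that the LDP can fail for a discontinuous density. We know of no result on the empirical process for a density with jumps, even for white noise plus an ideal low-pass signal.

Quadratic forms are too large at infinity to be deduced from the empirical process. They were studied directly by Bryc and Dembo \cite{BD97} and by Bercu, Gamboa and Rouault \cite{BGR}. For continuous $f$ and $g$, the analysis was completed by Bercu, Bony and Bruneau \cite{BBB}, whose paper is our starting point. They showed that the extreme eigenvalues of $T_n(f)T_n(g)$ converge to the extrema of the spectrum of $T(f)T(g)$, as also follows from the work of Roch and Silbermann \cite{RS}, and that the outlying eigenvectors live at the two ends of the sample. These edge states produce affine pieces in the rate function. Related boundary effects occur for Gauss--Markov chains \cite{ZS}. All these works use Gaussian determinants, which are not available for functionals such as $\sum|X_kX_{k+1}|$ or $\sum\max(X_k,0)^2$. For independent variables, one-site functionals of critical growth are covered by the extension of Sanov's theorem due to L\'eonard and Najim \cite{LN}.

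In this paper, we prove a joint LDP for the empirical process and for nonlinear functionals of finite range which are asymptotically homogeneous of degree two. It holds for every piecewise continuous $g$. When $\log g$ is integrable, the rate function is the sum of $H_g$, of an edge term which generalizes that of \cite{BBB}, and of a term due to the jumps of $g$. This last term depends on the arithmetic of the jumps. For instance, if $g=1+\one_{[-\theta_0,\theta_0]}$ with $0<\theta_0<\pi$, the rate function of the empirical process is $H_g$ if and only if $\theta_0/\pi$ is irrational.

Here is the reason. Suppose that $g$ jumps upward at $\theta$. A wave of frequency $\theta$ is cheaper to produce if it is slightly detuned upward, that is, if its phase turns slowly along the sample. If $\theta/\pi$ is irrational, a change of phase is almost a translation, and the empirical process does not see it. If $\theta=2\pi/3$, the wave $\cos(k\theta)$ has a nonzero third moment, which detuning destroys. The sample must then choose a macroscopic profile of amplitudes and phases, whose cost is nonlocal.

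Our proof separates volume from energy. We split a sample into a uniformly integrable part and a part carried by $o(n)$ sites, in the manner of Kadec and Pe\l czy\'nski \cite{KP} and of Brezis and Lieb \cite{BL}. The second part is treated by a nonlinear version of the localization argument of \cite{BBB}. The first part is analyzed at distance $1/n$ from each jump, a scaling which is familiar from the theory of finite sections with piecewise continuous symbols \cite{BS,RS}.

Section \ref{smain} contains the results on the empirical process, and Section \ref{squad} those on functionals of quadratic growth. The tools are collected in Section \ref{stools}. We prove the joint LDP in Section \ref{sproof} and the remaining statements in Section \ref{sother}.

\section{Main results on the empirical process}\label{smain}

The density $g\geq0$ is even, and $\dE[X_jX_k]=\widehat g_{j-k}$. We say that $g$ is \emph{piecewise continuous} if it has finite one-sided limits $g(\theta\pm)$ at every $\theta\in\T$. Then $g$ is bounded and has at most countably many discontinuities, which may be dense. We always choose the version of $g$ such that
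\[
g(\theta)=\max\big(g(\theta-),g(\theta+)\big).
\]
The set of upward jumps is
\[
U=\{\theta\in\T;\ g(\theta-)<g(\theta+)\}.
\]
Since $g$ is even, the set $\Sigma$ of all jumps is the disjoint union of $U$ and $-U$.

Let $\Omega=\R^\Z$ with the shift $(\tau x)_k=x_{k+1}$ and the distance $\sum_k2^{-|k|}\min(1,|x_k-y_k|)$. The associated Kantorovich distance $d$ metrizes the weak topology on the set $\cP(\Omega)$ of probability measures. Vectors of $\R^n$ are extended by zero to elements of $\Omega$. The empirical process $R_n(x)=\frac1n\sum_{k=0}^{n-1}\delta_{\tau^kx}$ satisfies
\begin{equation}\label{dist}
d\big(R_n(x),R_n(y)\big)\leq\frac3n\sum_{k=0}^{n-1}\min(1,|x_k-y_k|)+\frac4n .
\end{equation}
Hence it makes no difference below whether we use $X$, $X^{(n)}$ or the periodic extension of $X^{(n)}$, see \cite[Theorem 4.2.13]{DZ}. All our LDPs have speed $n$.

Let $\cS$ be the set of stationary $Q\in\cP(\Omega)$ with $\dE_Q[x_0^2]<\infty$. For $Q\in\cS$, the spectral measure $\mu_Q$ is defined by $\dE_Q[x_0x_k]=\int e^{ik\xi}d\mu_Q(\xi)$. The entropy $h(Q)\in[-\infty,\infty)$ is the limit of $1/n$ times the differential entropy of $(x_0,\ldots,x_{n-1})$. If $\log g\in L^1(\T)$, the Donsker--Varadhan functional is
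\begin{equation}\label{defH}
H_g(Q)=-h(Q)+\frac12\int_\T\frac{d\mu_Q}{g}+c_g,
\qquad c_g=\frac1{4\pi}\int_\T\log(2\pi g(\xi))\,d\xi,
\end{equation}
with $H_g=+\infty$ outside $\cS$.

We now define the term due to the jumps. For $\theta\in\T$, the amplitude
\[
a_\theta(x)=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}x_ke^{-ik\theta}
\]
exists almost surely and in $L^2(Q)$ for every $Q\in\cS$, by the ergodic theorem. It satisfies $a_\theta\circ\tau=e^{i\theta}a_\theta$ and $\dE_Q|a_\theta|^2=\mu_Q(\{\theta\})$. Given a finite set $V\subset U$, write $a=(a_\theta)_{\theta\in V}$. Let $\rho$ be the rotation $(z_\theta)\mapsto(e^{i\theta}z_\theta)$ of $\C^V$, and let $K$ be the closure of the group generated by $\rho$. A \emph{profile} of $Q$ on $V$ is a function $A\in L^2(\R;\C^V)$ such that
\[
\int_0^1\varphi(A(t))\,dt=\dE_Q[\varphi(a)]
\]
for every bounded continuous $\varphi$ with $\varphi\circ\rho=\varphi$. In other words, for $t$ uniform on $[0,1]$, the orbits $KA(t)$ and $Ka$ have the same law. Profiles exist, and their values outside $[0,1]$ are free.

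Let $P_\pm$ be the projections of $L^2(\R)$ on the positive and negative frequencies, for the Fourier transform $\widehat A(s)=\int A(t)e^{-ist}dt$. If $\inf g>0$, we denote by $\Delta_g^V(Q)$ the infimum, over the profiles of $Q$ on $V$, of
\begin{equation}\label{defD}
D_g(A)=\sum_{\theta\in V}\bigg[\Big(\frac1{g(\theta-)}-\frac1{g(\theta+)}\Big)\|P_-A_\theta\|^2+\frac1{g(\theta+)}\int_{\R\setminus[0,1]}|A_\theta(t)|^2dt\bigg].
\end{equation}
For any piecewise continuous $g\geq0$, we then set
\[
\Delta_g(Q)=\sup\big\{\Delta^V_{g+\eps}(Q);\ V\subset U\text{ finite},\ \eps>0\big\}\in[0,\infty].
\]
The quantity $\Delta^V_{g+\eps}(Q)$ increases when $V$ grows and when $\eps$ decreases. If $U$ is finite and $\inf g>0$, we simply have $\Delta_g=\Delta_g^U$. If $g$ is continuous, $\Delta_g=0$.

\begin{theorem}\label{tldp}
Assume that $g$ is piecewise continuous. Then $(R_n(X))$ satisfies an LDP on $\cP(\Omega)$ with a good rate function $I_g$. If $\log g\in L^1(\T)$, then $I_g=+\infty$ outside $\cS$ and
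\[
I_g(Q)=H_g(Q)+\Delta_g(Q)\qquad\text{for }Q\in\cS.
\]
\end{theorem}

We call $g$ \emph{resonant} if there exist $q\geq1$ and $\theta_1,\ldots,\theta_q\in U$, not necessarily distinct, with $\theta_1+\cdots+\theta_q=0$ in $\T$.

\begin{theorem}\label{tres}
Assume that $g$ is piecewise continuous and that $\log g\in L^1(\T)$. The following statements are equivalent:

i) $g$ is not resonant,

ii) $I_g=H_g$,

iii) $I_g$ is affine on the set of stationary laws,

iv) for every bounded continuous $\Phi:\Omega\to\R$,
\[
\lim_{n\to\infty}\frac1n\log\dE\exp\Big(\sum_{k=0}^{n-1}\Phi(\tau^kX)\Big)=\sup_{Q\in\cS}\big(\dE_Q[\Phi]-H_g(Q)\big).
\]
\end{theorem}

By {\it iii)}, formula \eqref{defH} cannot be repaired in the resonant case by assigning other values to $g$ at its jumps. Even convexity may be lost.

\begin{example}\label{ex}
Let $g=\eps+\one_{[-\theta_0,\theta_0]}$ with $\eps>0$ and $0<\theta_0<\pi$. Then $I_g=H_g$ if and only if $\theta_0/\pi$ is irrational. If $\theta_0/\pi$ is rational and $\eps$ is small enough, depending on $\theta_0$, then $I_g$ is not convex.
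\end{example}

\section{Application to functionals of quadratic growth}\label{squad}

Fix $m\in\N$ and continuous functions $F_r:\R^{r+1}\to\R$ for $0\leq r\leq m$. We assume that
\begin{equation}\label{hypF}
F_r(u)=F_r^\infty(u)+o(|u|^2)\quad\text{as }|u|\to\infty,
\end{equation}
where $F_r^\infty$ is continuous and $F_r^\infty(tu)=t^2F_r^\infty(u)$ for $t\geq0$. For an interval $\Lambda\subset\Z$, let
\[
S_\Lambda(x)=\sum_{r=0}^m\ \sum_{k:\,[k,k+r]\subset\Lambda}F_r(x_k,\ldots,x_{k+r}),
\]
and define $S^\infty_\Lambda$ in the same way from the $F_r^\infty$. We use $S_\Lambda$ only for finite $\Lambda$, while $S_\Lambda^\infty$ is defined on $\ell^2(\Z)$ for every $\Lambda$. We set
\[
\cW_n(x)=\frac1nS_{[0,n-1]}(x)
\qquad\text{and}\qquad
\overline F(Q)=\sum_{r=0}^m\dE_Q[F_r(x_0,\ldots,x_r)].
\]
The role of the extreme eigenvalues is played by
\begin{equation}\label{deflambda}
\lambda_+(g)=\sup\big\{S^\infty_\Lambda\big(L(\sqrt g)y\big);\ y\in\ell^2(\Z;\R),\ \|y\|\leq1,\ \Lambda=\N\text{ or }\Lambda=-\N\big\}
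\end{equation}
and by the corresponding infimum $\lambda_-(g)$. These numbers are finite and $\lambda_-\leq0\leq\lambda_+$. Let $\ell_g(0)=0$ and
\[
\ell_g(s)=\frac s{2\lambda_+(g)}\ \text{ if }s>0,\qquad \ell_g(s)=\frac s{2\lambda_-(g)}\ \text{ if }s<0,
\]
where the value is $+\infty$ if the denominator vanishes.

\begin{theorem}\label{tjoint}
Assume that $g$ is piecewise continuous and that \eqref{hypF} holds. Then $(R_n(X),\cW_n(X))$ satisfies an LDP on $\cP(\Omega)\times\R$ with a good rate function. If $\log g\in L^1(\T)$, this rate function is
\begin{equation}\label{defJ}
J_g(Q,w)=H_g(Q)+\Delta_g(Q)+\ell_g\big(w-\overline F(Q)\big)
\end{equation}
for $Q\in\cS$, and $J_g(Q,w)=+\infty$ otherwise.
\end{theorem}

Theorem \ref{tldp} is the case $F_r=0$. The contraction principle gives the next statement.

\begin{corollary}
Assume that $g$ is piecewise continuous and that \eqref{hypF} holds. Then $(\cW_n(X))$ satisfies an LDP with a good rate function, equal to $w\mapsto\inf_QJ_g(Q,w)$ if $\log g\in L^1(\T)$.
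\end{corollary}

\begin{remark}\rm
Let $f$ be a real even trigonometric polynomial. The choice $F_0(u)=\widehat f_0u_0^2$ and $F_r(u)=2\widehat f_ru_0u_r$ gives the quadratic form in \eqref{two}. The two half-lines in \eqref{deflambda} are then exchanged by reflection. If $\Pi$ is the restriction to $\N$, the operator $M=\Pi L(\sqrt g)$ satisfies $MM^*=T(g)$, so that $M$ and $T(g)^{1/2}$ map unit balls onto the same set. With \cite[Lemma 2.1]{BBB}, this gives
\[
\lambda_+=\max\big(\{0\}\cup\sigma(T(f)T(g))\big),\qquad \lambda_-=\min\big(\{0\}\cup\sigma(T(f)T(g))\big).
\]
The slopes of $\ell_g$ are therefore those of the affine pieces found in \cite{BBB}.
\end{remark}

\begin{remark}\rm
Assumption \eqref{hypF} cannot be replaced by a bound on the growth. Take $g=1$, $m=1$, $F_0=0$ and $F_1(u)=G(u_0)-G(u_1)$ with $G(t)=t^2(2+\sin\log\log(3+|t|))$. Then $n\cW_n(X)=G(X_0)-G(X_{n-1})$. For each $s>0$, the sequence $-\frac1n\log\dP(\cW_n(X)>s)$ has lower limit $s/6$ and upper limit $s/2$, which excludes an LDP.
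\end{remark}

\section{Energy, volume and decomposition of sequences}\label{stools}

From here to the end of Section \ref{saffine}, we assume that
\begin{equation}\label{hypg}
\inf g>0\text{ and $g$ is piecewise affine with finitely many pieces.}
\end{equation}
Profiles are taken on $V=U$. Norms without subscript are $\ell^2$ or $L^2$ norms, and $\Pi_n$ is the multiplication by the indicator of $[0,n-1]$.

\subsection{The energy}

For $x\in\R^n$ and real $y\in\ell^2(\Z)$, put
\[
\cE_n(x)=\frac1{2n}\<x,T_n(g)^{-1}x\>,\qquad e_n(y)=\frac1{2n}\<y,L(1/g)y\>.
\]
By Szeg\H o's theorem \cite{GS}, the density of $X^{(n)}$ is
\begin{equation}\label{density}
\exp\big(-n\cE_n(x)-nc_g+o(n)\big),
\end{equation}
where $o(n)$ does not depend on $x$. Moreover,
\begin{equation}\label{schur}
\cE_n(x)=\min\{e_n(y);\ \Pi_ny=x\}.
\end{equation}
Indeed, $y=L(g)T_n(g)^{-1}x$ extends $x$, satisfies $e_n(y)=\cE_n(x)$, and is orthogonal for the form $e_n$ to the kernel of $\Pi_n$.

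We write $\widehat y(\xi)=\sum_ky_ke^{-ik\xi}$ and $\mu_n[y]=(2\pi n)^{-1}|\widehat y(\xi)|^2d\xi$. This measure has mass $\|y\|^2/n$, and $e_n(y)=\frac12\int g^{-1}d\mu_n[y]$. For $A\in L^2(\R;\C^U)$, let
\[
\cC(A)=\sum_{\theta\in U}\Big(\frac{\|P_+A_\theta\|^2}{g(\theta+)}+\frac{\|P_-A_\theta\|^2}{g(\theta-)}\Big).
\]
If $A$ is a profile of $Q$, then $\int_0^1|A_\theta|^2=\mu_Q(\{\theta\})=\mu_Q(\{-\theta\})$, so that $\cC(A)=D_g(A)+\frac12\int_\Sigma g^{-1}d\mu_Q$. Thus
\begin{equation}\label{defE}
\cE(Q):=\frac12\int_\T\frac{d\mu_Q}g+\Delta_g(Q)=\frac12\int_{\T\setminus\Sigma}\frac{d\mu_Q}g+\inf_{A\text{ profile of }Q}\cC(A).
\end{equation}

We shall also use the Chernoff bound. If $Y$ is a centered Gaussian vector of $\R^n$ whose covariance has norm at most $\sigma$, then $\dE\exp(\|Y\|^2/4\sigma)\leq2^{n/2}$, and hence
\begin{equation}\label{chernoff}
\dP(\|Y\|^2>Mn)\leq 2^{n/2}e^{-Mn/4\sigma}.
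\end{equation}

\subsection{Entropy and volume}

We recall three classical facts.

(a) For a white noise of variance $\sigma$, the empirical process satisfies the LDP with rate function $H_\sigma$, given by \eqref{defH} with $g\equiv\sigma$ (see \cite{DV}).

(b) If $Q=\int Q'\,d\varpi(Q')$ is the ergodic decomposition of $Q\in\cS$, then $h(Q)=\int h(Q')\,d\varpi(Q')$. In particular, $h$ is affine on $\cS$. This is \cite[Theorem 15.20]{Ge}, used with a Gaussian reference measure.

(c) If $Q\in\cS$ is ergodic with $h(Q)>-\infty$, and if $p_n$ is the density of $\Pi_nx$ under $Q$, then $-\frac1n\log p_n(\Pi_nx)\to h(Q)$ almost surely (Barron \cite{Ba}).

\begin{lemma}\label{lvol}
Let $Q\in\cS$.

i) For every $M>0$,
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\log\vol\big\{x\in\R^n;\ d(R_n(x),Q)\leq\delta,\ \|x\|^2\leq Mn\big\}\leq h(Q).
\]

ii) If $Q$ is ergodic with $h(Q)>-\infty$, and if the Borel sets $G_n\subset\R^n$ satisfy $\liminf Q(\Pi_nx\in G_n)>0$, then $\liminf\frac1n\log\vol G_n\geq h(Q)$.
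\end{lemma}

\begin{proof}
The volume in {\it i)} is at most $(2\pi\sigma)^{n/2}e^{Mn/2\sigma}$ times the probability of the same set under the white noise of variance $\sigma$. By (a), the left-hand side is at most $h(Q)+M/2\sigma$, and we let $\sigma\to\infty$. For {\it ii)}, fix $\eta>0$. By (c), the part of $G_n$ where $p_n\leq e^{-n(h(Q)-\eta)}$ has probability at least some $c>0$ for large $n$. Its volume is then at least $ce^{n(h(Q)-\eta)}$.
\end{proof}

\subsection{Spread and sparse sequences}

For every $\eta>0$, there is $C_\eta$ such that each $F=F_r$ satisfies, for all $u$ and $v$,
\begin{align}
|F^\infty(u+v)-F^\infty(v)|&\leq\eta|v|^2+C_\eta|u|^2,\label{F1}\\
|F(u+v)-F(v)|&\leq\eta(1+|v|^2)+C_\eta|u|^2,\label{F2}\\
|F(u+v)-F(u)-F^\infty(v)|&\leq\eta|v|^2+C_\eta(1+|u|^2).\label{F3}
\end{align}
To see this, take $\delta$ small. If $|u|\leq\delta|v|$, \eqref{F1} follows from homogeneity and uniform continuity on a ball. Otherwise, both terms are $\CO(|u|^2/\delta^2)$. Similarly, \eqref{F2} is clear if $|u|>\delta(1+|v|)$. In the opposite case, it follows from \eqref{F1} and \eqref{hypF} for large $v$, and from uniform continuity for bounded $v$. Finally, \eqref{F3} follows from \eqref{F1} and from $|F(u)-F^\infty(u)|\leq\eta|u|^2+C_\eta$.

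Consider real vectors $y=y^n\in\ell^2(\Z)$ with $\|y\|^2=\CO(n)$, where $n$ tends to infinity, possibly along a subsequence. We usually omit the superscript. We call $y$ \emph{sparse} if $\#\supp y=o(n)$, and \emph{spread} if
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k\in\Z}y_k^2\,\one_{|y_k|>M}=0.
\]
If $y$ is spread and $R_n(y)\to Q$, uniform integrability gives
\begin{equation}\label{ui}
\int\Phi\,dR_n(y)\longrightarrow\dE_Q[\Phi]
\end{equation}
for every continuous $\Phi$ which depends on finitely many coordinates and grows at most quadratically.

\begin{lemma}\label{lsplit}
i) If $\|x\|^2=\CO(n)$, then, along a subsequence, $x=y+z$ with $y$ spread and $z$ sparse.

ii) If $y$ is spread and $z$ is sparse, then $d(R_n(y+z),R_n(y))\to0$ and
\begin{align*}
e_n(y+z)&=e_n(y)+e_n(z)+o(1),\\
\cW_n(y+z)&=\cW_n(y)+\frac1nS^\infty_{[0,n-1]}(z)+o(1).
\end{align*}
\end{lemma}

\begin{proof}
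Let $\beta_n(M)=\frac1n\sum x_k^2\one_{|x_k|>M}$. Along a subsequence, $\beta_n(M)\to\beta(M)$ for every integer $M$, and $\beta(M)$ decreases to a limit $\beta$. Choose $M_n\to\infty$ so slowly that $\beta_n(M_n)\to\beta$. Then $z_k=x_k\one_{|x_k|>M_n}$ is supported by at most $\|x\|^2/M_n^2$ points. For $y=x-z$, we have $\frac1n\sum y_k^2\one_{|y_k|>M}\to\beta(M)-\beta$. This proves {\it i)}.

The first claim of {\it ii)} follows from \eqref{dist}. Since $1/g$ has bounded variation, $L(1/g)$ is bounded on $\ell^4(\Z)$ by Stechkin's inequality \cite[Chapter 2]{BS}. Let $y'_k=y_k\one_{|y_k|\leq M}$. For fixed $M$, we have $\|y'\|_4=\CO(n^{1/4})$, while $\|z\|_{4/3}\leq(\#\supp z)^{1/4}\|z\|=o(n^{3/4})$. Therefore
\[
|\<L(1/g)y,z\>|\leq o(n)+C\sqrt n\,\|y-y'\|.
\]
Dividing by $n$ and letting $n\to\infty$ and then $M\to\infty$, we get the second claim.

For the last claim, a block $[k,k+r]$ which does not meet $\supp z$ contributes equally to both sides, since $F_r^\infty(0)=0$. There are $o(n)$ other blocks, and the sum of $y_k^2$ over them is $o(n)$ because $y$ is spread. By \eqref{F3}, the total error is $\CO(\eta)+o(1)$ for every $\eta>0$.
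\end{proof}

\section{Proof of Theorem \ref{tjoint}}\label{sproof}

We first bound from below the energy of a sample with given statistics. We then construct a set of the right volume on which this bound is almost attained. Assumption \eqref{hypg} is removed at the end.

\subsection{The lower bound on the energy}

\subsubsection{Separation of the two ends}

\begin{lemma}\label{ledge}
If $z$ is sparse, then
\[
2\lambda_-e_n(z)-o(1)\leq\frac1nS^\infty_{[0,n-1]}(z)\leq2\lambda_+e_n(z)+o(1).
\]
\end{lemma}

\begin{proof}
Fix $N\geq1$. The window $[0,n-1]$ contains $N$ disjoint intervals of $\lfloor n/N\rfloor$ sites. On one of them, the restriction $z^0$ of $z$ satisfies $\|z^0\|^2\leq\|z\|^2/N$. Write $z=z^-+z^0+z^+$, where $z^-$ and $z^+$ are supported to the left and to the right of this interval. As soon as $\lfloor n/N\rfloor>m$,
\[
S^\infty_{[0,n-1]}(z^-+z^+)=S^\infty_{[0,\infty)}(z^-)+S^\infty_{(-\infty,n-1]}(z^+).
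\]
By \eqref{deflambda}, homogeneity and translation invariance, the right-hand side lies between $2n\lambda_-(e_n(z^-)+e_n(z^+))$ and $2n\lambda_+(e_n(z^-)+e_n(z^+))$. The Fourier coefficients of $1/g$ are $\CO(1/|k|)$, so that
\[
|\<z^-,L(1/g)z^+\>|\leq\frac{CN}n\|z\|_1^2\leq\frac{CN}n(\#\supp z)\|z\|^2=o(n).
\]
The lemma thus holds for $z^-+z^+$. Adding $z^0$ changes $e_n$ by $\CO(N^{-1/2})$. By \eqref{F1}, it changes $\frac1nS^\infty_{[0,n-1]}$ by $\CO(\eta+C_\eta/N)$. We let $n\to\infty$, then $N\to\infty$, then $\eta\to0$.
\end{proof}

\subsubsection{Concentration near the jumps}

\begin{lemma}\label{ljump}
If $y$ is spread and $R_n(y)\to Q\in\cS$, then $\liminf e_n(y)\geq\cE(Q)$.
\end{lemma}

\begin{proof}
Let $\chi\in C_0^\infty((-1,1),[0,1])$ be even with $\chi(0)=1$, and put $\chi_\delta(s)=\chi(s/\delta)$. We take $\delta$ so small that the arcs of radius $\delta$ around the points of $\Sigma$ are disjoint. The function
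\[
\psi_\delta(\xi)=\frac1{g(\xi)}\Big(1-\sum_{\theta\in\Sigma}\chi_\delta(\xi-\theta)^2\Big)
\]
is continuous, even and non-negative. As $\delta\to0$, it converges pointwise and boundedly to $\one_{\T\setminus\Sigma}/g$. For $\theta\in U$, set
\[
A_\theta(t)=\frac1{2\pi}\int\chi_\delta(s)\,\widehat y(\theta+s)\,e^{ints}\,ds.
\]
Plancherel's formula gives
\[
\|P_\pm A_\theta\|^2=\frac1{2\pi n}\int_{\pm s>0}\chi_\delta(s)^2|\widehat y(\theta+s)|^2ds .
\]
In particular, $\|A\|$ is bounded uniformly in $n$ and $\delta$. Since $|\widehat y|$ and $g$ are even, we obtain, uniformly in $n$,
\begin{equation}\label{expand}
e_n(y)=\frac12\int\psi_\delta\,d\mu_n[y]+\cC(A)+\CO(\delta).
\end{equation}

If $p$ is a real even trigonometric polynomial, \eqref{ui} yields
\[
\int p^2d\mu_n[y]\geq\frac1n\sum_{k=0}^{n-1}(L(p)y)_k^2\longrightarrow\int p^2d\mu_Q.
\]
Approximating $\sqrt{\psi_\delta}$ uniformly by such polynomials, we get
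\begin{equation}\label{bulk}
\liminf_{n\to\infty}\int\psi_\delta\,d\mu_n[y]\geq\int\psi_\delta\,d\mu_Q.
\end{equation}

It remains to show that $A$ is close to a profile of $Q$. Let $\gamma_j$ be the Fourier coefficients of $\chi_\delta$, viewed as a function on $\T$, and let $a^\delta_\theta(x)=\sum_j\gamma_je^{-ij\theta}x_j$. Expanding $\widehat y$, we find
\[
A(k/n)=\rho^{-k}b_k\qquad\text{with}\qquad b_k=a^\delta(\tau^ky).
\]
The isometry $x_j\mapsto e^{ij\xi}$ into $L^2(\mu_Q)$ sends $a_\theta^\delta$ to $\chi_\delta(\xi-\theta)$ and $a_\theta$ to $\one_{\{\theta\}}$. Hence $r_\delta=\|a^\delta-a\|_{L^2(Q)}$ tends to $0$ with $\delta$.

For fixed $\delta$, the measure $\nu^n=\frac1n\sum_{k=0}^{n-1}\delta_{b_k}$ converges to the law of $a^\delta$ under $Q$ in the quadratic Wasserstein distance $W_2$. Indeed, this follows from \eqref{ui} if the sum defining $a^\delta$ is truncated to $|j|\leq N$. The truncation error is $\CO(\sum_{|j|>N}|\gamma_j|)$, both in $L^2(Q)$ and in $L^2(R_n(y))$. If $\nu$ is the law of $a$ under $Q$, we conclude that $\limsup W_2(\nu^n,\nu)\leq r_\delta$.

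An optimal coupling provides probability measures $\nu_k$ such that
\[
\nu=\frac1n\sum_{k=0}^{n-1}\nu_k\qquad\text{and}\qquad\frac1n\sum_{k=0}^{n-1}\int|b_k-z|^2d\nu_k(z)=W_2(\nu^n,\nu)^2.
\]
Choose a map $Z_k:[k/n,(k+1)/n)\to\C^U$ with law $\nu_k$ under the normalized Lebesgue measure. Define $\widetilde A=\rho^{-k}Z_k$ on this interval, and $\widetilde A=A$ outside $[0,1)$. Then $\widetilde A$ is a profile of $Q$. Since $\widehat A$ is supported in $[-n\delta,n\delta]$,
\[
\|A-\widetilde A\|\leq W_2(\nu^n,\nu)+\frac1n\|\partial_tA\|\leq W_2(\nu^n,\nu)+\delta\|A\|.
\]
As $\cC$ is a bounded quadratic form, $\liminf\cC(A)$ is at least the infimum in \eqref{defE} minus $C(r_\delta+\delta)$. We combine this with \eqref{expand} and \eqref{bulk}, and let $\delta\to0$.
\end{proof}

\begin{proposition}\label{plow}
Let $x=x^n\in\R^n$ satisfy $\|x\|^2=\CO(n)$ and $(R_n(x),\cW_n(x))\to(Q,w)$ along a subsequence. Then $Q\in\cS$ and, along this subsequence,
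\[
\liminf\cE_n(x)\geq\cE(Q)+\ell_g\big(w-\overline F(Q)\big).
\]
\end{proposition}

\begin{proof}
The law $Q$ is stationary because $R_n(x)$ differs from its shift by $\CO(1/n)$ in total variation. It has a finite second moment by Fatou's lemma. We may assume that $\cE_n(x)$ converges. The minimizer in \eqref{schur} has squared norm $\CO(n)$. After a further extraction, Lemma \ref{lsplit} writes it as $y+z$, with $y$ spread, $z$ sparse, $R_n(y)\to Q$ and $\cE_n(x)=e_n(y)+e_n(z)+o(1)$. By \eqref{ui}, $\cW_n(y)\to\overline F(Q)$, and thus $\frac1nS^\infty_{[0,n-1]}(z)\to w-\overline F(Q)$. Lemma \ref{ledge} then gives $\liminf e_n(z)\geq\ell_g(w-\overline F(Q))$, and Lemma \ref{ljump} bounds $e_n(y)$.
\end{proof}

\subsection{Construction of almost optimal samples}

\begin{proposition}\label{pup}
Assume that $J_g(Q,w)<\infty$ and let $\eta>0$. For all large $n$, there is a Borel subset of $\R^n$, of volume at least $e^{n(h(Q)-2\eta)}$, on which
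\[
d(R_n(x),Q)<\eta,\qquad|\cW_n(x)-w|<\eta,\qquad\cE_n(x)<\cE(Q)+\ell_g\big(w-\overline F(Q)\big)+2\eta.
\]
\end{proposition}

The proof occupies the rest of this subsection.

\subsubsection{Discretization of the profile}

Let $Q'\in\cS$ be ergodic. The orbit $Ka$ is shift invariant, so it is $Q'$-almost surely equal to a fixed orbit $O(Q')$. The law of $a$ is invariant under $\rho$, hence under $K$, and its support is therefore the whole of $O(Q')$.

We claim that there are ergodic laws $Q_1,\ldots,Q_N\in\cS$ of finite entropy and a compactly supported step function $B:\R\to\C^U$ with the following properties. On $[(j-1)/N,j/N)$, $B$ is equal to a point $\alpha_j\in O(Q_j)$. Moreover, $\widetilde Q=\frac1N\sum Q_j$ and $\mu=\mu_{\widetilde Q}$ satisfy
\begin{gather}
d(\widetilde Q,Q)<\eta,\qquad|\overline F(\widetilde Q)-\overline F(Q)|<\eta,\qquad\frac1N\sum_{j=1}^Nh(Q_j)>h(Q)-\eta,\label{disc1}\\
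\frac12\int_{\T\setminus\Sigma}\frac{d\mu}g+\cC(B)<\cE(Q)+\eta.\label{disc2}
\end{gather}

To prove it, take a profile $A$ which attains the infimum in \eqref{defE} up to $\eta/2$, and let $\varpi$ be the ergodic decomposition of $Q$. The law of $O(Q')$ under $\varpi$ is the law of $KA(t)$ for $t$ uniform on $[0,1]$. Conditioning on this orbit, we obtain a random pair $(t,Q')$ such that $t$ is uniform, $Q'$ has law $\varpi$ and $A(t)\in O(Q')$. Take $N$ independent copies $(t_j,Q_j)$, relabel them so that $t_1<\cdots<t_N$, and put $\alpha_j=A(t_j)$.

By the law of large numbers and fact (b), $\widetilde Q$, $\overline F(\widetilde Q)$, $\frac1N\sum h(Q_j)$ and $\int_{\T\setminus\Sigma}g^{-1}d\mu$ converge almost surely, as $N\to\infty$, to the corresponding quantities for $Q$. The step function with values $\alpha_j$ also converges almost surely to $A$ in $L^2([0,1])$. If $A$ is replaced by a continuous function $A^c$, this follows from $\max_j|t_j-j/N|\to0$. The general case follows by density, since $\frac1N\sum|A-A^c|^2(t_j)\to\int_0^1|A-A^c|^2$. It only remains to approximate $A$ outside $[0,1)$ by a compactly supported step function. The claim is proved.

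\subsubsection{Typical blocks with prescribed phases}

Let $\Lambda_j$ be the set of integers $k$ with $(j-1)/N\leq k/n<j/N$, and let $n_j=\#\Lambda_j$. For $\eps>0$, let $G_{n,j}(\eps)$ be the set of blocks $(y_k)_{k\in\Lambda_j}$ which, viewed as vectors of $\R^{n_j}$, have an empirical process $R_{n_j}$ at distance less than $\eps$ from $Q_j$, and which satisfy
\begin{equation}\label{block}
\Big|\frac1{n_j}\sum_{k\in\Lambda_j}y_k^2-\dE_{Q_j}[x_0^2]\Big|<\eps,
\qquad
\Big|\frac1{n_j}\sum_{k\in\Lambda_j}y_ke^{-ik\theta}-\alpha_{j,\theta}\Big|<\eps\quad\text{for }\theta\in U.
\end{equation}
Under $Q_j$, the conditions on the empirical process and on the mean square hold with probability tending to $1$, by the ergodic theorem. By stationarity and $a_\theta\circ\tau=e^{i\theta}a_\theta$, the last average in \eqref{block} tends to $a_\theta$ in $L^2(Q_j)$. Since $\alpha_j$ is in the support of the law of $a$, the probability of $G_{n,j}(\eps)$ has a positive lower limit.

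We apply Lemma \ref{lvol} {\it ii)} to each block. If $\eps_n\to0$ slowly enough, the product $G_n=\prod_jG_{n,j}(\eps_n)\subset\R^n$ satisfies
\begin{equation}\label{volG}
\vol G_n\geq e^{n(h(Q)-2\eta)}
\end{equation}
for large $n$. Let now $y=y^n\in G_n$ be an arbitrary sequence. By \eqref{dist} and \eqref{block}, $R_n(y)\to\widetilde Q$ and $\frac1n\|y\|^2\to\dE_{\widetilde Q}[x_0^2]$. These two limits imply that $y$ is spread. Applying \eqref{ui} to $\Phi(x)=x_0x_l$, we see that $\mu_n[y]\to\mu$ weakly.

\subsubsection{The energy of these blocks}

Put $B_{-\theta}=\overline{B_\theta}$ for $\theta\in U$, and consider the real sequences
\[
v=\sum_{\theta\in\Sigma}v^\theta\quad\text{with}\quad v^\theta_k=B_\theta(k/n)e^{ik\theta},\qquad\text{and}\qquad u=y-\Pi_nv.
\]
Then $u+v$ is spread and $\Pi_n(u+v)=y$. We claim that
\begin{equation}\label{energy}
e_n(u+v)\longrightarrow\frac12\int_{\T\setminus\Sigma}\frac{d\mu}g+\cC(B).
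\end{equation}

The functions $s\mapsto\frac1n\widehat{v^\theta}(\theta+s/n)\one_{|s|\leq\pi n}$ are Riemann sums which converge pointwise to $\widehat{B_\theta}$. Their $L^2$ norms converge to that of $\widehat{B_\theta}$ by Parseval's identity, so the convergence holds in $L^2(\R)$. It follows that $\mu_n[v^\theta]$ concentrates at $\theta$, that the cross terms between different $\theta$ vanish in the limit, and that
\[
e_n(v)\longrightarrow\frac12\sum_{\theta\in\Sigma}\Big(\frac{\|P_+B_\theta\|^2}{g(\theta+)}+\frac{\|P_-B_\theta\|^2}{g(\theta-)}\Big)=\cC(B).
\]
The same argument, applied to $B\one_{[0,1)}$, shows that $\mu_n[\Pi_nv]$ concentrates on $\Sigma$ and that
\[
\frac1n\|\Pi_nv\|^2\longrightarrow\frac2N\sum_{j=1}^N|\alpha_j|^2=\mu(\Sigma).
\]
Here we used $\mu_{Q_j}(\{\pm\theta\})=|\alpha_{j,\theta}|^2$ for each sign. By \eqref{block}, $\frac1n\<y,\Pi_nv\>$ has the same limit. Hence $\frac1n\|u\|^2\to\mu(\T\setminus\Sigma)$.

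Every weak limit point of $\mu_n[u]$ coincides with $\mu$ on $\T\setminus\Sigma$, because $\mu_n[y]\to\mu$ and $\mu_n[\Pi_nv]$ concentrates on $\Sigma$. We have just computed its total mass, so $\mu_n[u]\to\one_{\T\setminus\Sigma}\,\mu$. This limit does not charge the discontinuities of $g$, and therefore $e_n(u)\to\frac12\int_{\T\setminus\Sigma}g^{-1}d\mu$. Finally, if $\Sigma_\delta$ is the closed $\delta$-neighborhood of $\Sigma$, the Cauchy--Schwarz inequality gives
\[
\frac1n|\<u,L(1/g)v\>|\leq C\mu_n[u](\Sigma_\delta)^{1/2}+C\mu_n[v](\T\setminus\Sigma_\delta)^{1/2}.
\]
The right-hand side vanishes when $n\to\infty$ and then $\delta\to0$. This proves \eqref{energy}.

\subsubsection{Addition of an edge state}

Let $s=w-\overline F(Q)$, so that $\ell_g(s)<\infty$. The functionals $S^\infty_\Lambda$ are homogeneous, and they are continuous on $\ell^2(\Z)$ by \eqref{F1}. By the definition of $\lambda_\pm$, there are a half-line $\Lambda=\pm\N$ and a finitely supported $\zeta$ such that
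\[
S^\infty_\Lambda(\zeta)=s\qquad\text{and}\qquad\frac12\<\zeta,L(1/g)\zeta\><\ell_g(s)+\eta.
\]
Set $z_k=\sqrt n\,\zeta_k$ if $\Lambda=\N$, and $z_k=\sqrt n\,\zeta_{k-n+1}$ if $\Lambda=-\N$. Then $z$ is sparse, $e_n(z)=\frac12\<\zeta,L(1/g)\zeta\>$, and $S^\infty_{[0,n-1]}(z)=ns$ for large $n$.

The vector $x=y+\Pi_nz$ is extended by $u+v+z$. Lemma \ref{lsplit}, \eqref{schur}, \eqref{ui}, \eqref{disc2} and \eqref{energy} give
\[
R_n(x)\to\widetilde Q,\qquad\cW_n(x)\to\overline F(\widetilde Q)+s,\qquad\limsup\cE_n(x)<\cE(Q)+\ell_g(s)+2\eta.
\]
Since the sequence $y^n\in G_n$ was arbitrary, these statements hold uniformly on $G_n+\Pi_nz$. In view of \eqref{disc1} and \eqref{volG}, this set proves Proposition \ref{pup}.

\subsection{The case of a piecewise affine density}\label{saffine}

Let $Z_n=(R_n(X^{(n)}),\cW_n(X))$. If $\|X^{(n)}\|^2\leq Mn$, then $|\cW_n(X)|\leq C(1+M)$ and $R_n(X^{(n)})$ belongs to the compact set $\{Q;\ \sup_k\dE_Q[x_k^2]\leq M\}$. By \eqref{chernoff}, $(Z_n)$ is exponentially tight. This only uses the boundedness of $g$.

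Let $\mathcal B_\delta$ be the ball of radius $\delta$ around $(Q,w)$. Proposition \ref{pup} and \eqref{density} give
\[
\lim_{\delta\to0}\liminf_{n\to\infty}\frac1n\log\dP(Z_n\in\mathcal B_\delta)\geq-J_g(Q,w).
\]
For the converse, fix $M$ and let $E_{n,\delta}$ be the set of $x\in\R^n$ with $\|x\|^2\leq Mn$ and $(R_n(x),\cW_n(x))\in\mathcal B_\delta$. We use Proposition \ref{plow} and a diagonal argument. If $Q\notin\cS$, the set $E_{n,\delta}$ is empty for small $\delta$ and large $n$. If $Q\in\cS$,
\[
\lim_{\delta\to0}\liminf_{n\to\infty}\ \inf_{E_{n,\delta}}\cE_n\geq\cE(Q)+\ell_g\big(w-\overline F(Q)\big).
\]
With Lemma \ref{lvol} {\it i)}, \eqref{density} and \eqref{chernoff}, we get in both cases
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\log\dP(Z_n\in\mathcal B_\delta)\leq\max\Big(-J_g(Q,w),\ 1-\frac M{4\|g\|_\infty}\Big),
\]
and we let $M\to\infty$. By \cite[Theorem 4.1.11]{DZ}, the matching of these local bounds shows that $J_g$ is lower semicontinuous and that the weak LDP holds. By exponential tightness \cite[Lemma 1.2.18]{DZ}, the full LDP holds and $J_g$ is good.

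\subsection{The general case}

Let $g\geq0$ be piecewise continuous. Choose increasing finite symmetric sets $\Theta_j\subset\T$, containing $0$ and $\pi$, whose union contains $\Sigma$ and such that $g$ oscillates by at most $2^{-j}/3$ on each arc of $\T\setminus\Theta_j$. On each such arc, let $g_j$ be the affine function with the same limits as $g+2^{-j}$ at the two endpoints. Then $g_j$ is even, satisfies \eqref{hypg}, and $|g_j-g-2^{-j}|\leq2^{-j}/3$. Consequently, $g_j$ decreases to $g$ uniformly. Moreover,
\begin{equation}\label{Deltaj}
\Delta_{g_j}=\Delta^{U\cap\Theta_j}_{g+2^{-j}}.
\end{equation}

Let $Y^j$ be a centered stationary Gaussian sequence, independent of $X$, with density $g_j-g$. Let $Z_n^j$ be defined as $Z_n$, from the sequence $X+Y^j$ of density $g_j$. By \eqref{dist} and \eqref{F2}, for every $\eta>0$, the distance from $Z_n^j$ to $Z_n$ is at most
\[
\eta\Big(1+\frac{\|\Pi_nX\|^2}n\Big)+C_\eta\frac{\|\Pi_nY^j\|^2}n+\frac4n.
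\]
Given $\delta$ and $M$, choose $\eta$ with $\eta(1+M)<\delta/2$ and apply \eqref{chernoff} to $X$ and to $Y^j$. Since $M$ is arbitrary and $\|g_j-g\|_\infty\to0$, we obtain
\[
\lim_{j\to\infty}\limsup_{n\to\infty}\frac1n\log\dP\big(\operatorname{dist}(Z_n^j,Z_n)>\delta\big)=-\infty.
\]
The theorem on exponentially good approximations \cite[Theorem 4.2.16]{DZ} shows that $(Z_n)$ satisfies a weak LDP with rate function
\begin{equation}\label{gamma}
(Q,w)\longmapsto\sup_{\delta>0}\ \liminf_{j\to\infty}\ \inf_{\mathcal B_\delta}J_{g_j}.
\end{equation}
By exponential tightness, the LDP is full and the rate function is good.

Assume finally that $\log g\in L^1(\T)$, so that $c_{g_j}\to c_g\in\R$. The integral $\int g_j^{-1}d\mu_Q$ increases to $\int g^{-1}d\mu_Q$, and $\Delta_{g_j}$ increases to $\Delta_g$ by \eqref{Deltaj}. The image of the unit ball by $L(\sqrt{g_j})$ decreases with $j$, and $L(\sqrt{g_j})\to L(\sqrt g)$ in norm. By \eqref{F1}, $|\lambda_\pm(g_j)|$ therefore decreases to $|\lambda_\pm(g)|$, and $\ell_{g_j}$ increases to $\ell_g$. Thus the lower semicontinuous functions $J_{g_j}-c_{g_j}$ increase to $J_g-c_g$. After subtracting these constants, the limit over $j$ in \eqref{gamma} is a supremum, which commutes with the supremum over $\delta$. Hence \eqref{gamma} equals $J_g(Q,w)$, and Theorem \ref{tjoint} is proved.

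\section{Proof of the other results}\label{sother}

\subsection{An obstruction to detuning}

Let $V\subset U$ be finite and let $p=(p_\theta)_{\theta\in V}$ be positive integers with sum $q\geq2$. For $z\in\C^V$, write $z^p=\prod z_\theta^{p_\theta}$.

\begin{lemma}\label{lhardy}
Let $A^j:\R\to\C^V$ be uniformly bounded measurable functions which vanish outside $[0,1]$. If $\|P_-A^j\|\to0$, then $\int_0^1A^j(t)^p\,dt\to0$.
\end{lemma}

\begin{proof}
By the theorem of M. Riesz, $P_-A^j$ is bounded in $L^{2q}(\R)$. By interpolation, it tends to $0$ in $L^q(\R)$. H\"older's inequality then gives $(A^j)^p-(P_+A^j)^p\to0$ in $L^1(\R)$. Now $(P_+A^j)^p$ is a product of $q$ functions of the Hardy space $H^q$ of the upper half-plane. It belongs to $H^1$, and so its integral is zero.
\end{proof}

We shall test the rate function on the following laws, assuming that $\log g\in L^1(\T)$. For $\beta\in\C^V$, let $Q[\beta]$ be the law of
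\[
X_k+2\re\sum_{\theta\in V}\kappa_\theta\beta_\theta e^{ik\theta},\qquad k\in\Z,
\]
where $\kappa$ is independent of $X$ and distributed according to the Haar measure of $K$. This law is stationary and depends continuously on $\beta$. It is ergodic, since $X$ is mixing and $\rho$ acts ergodically on $K$. Its amplitudes are $a_\theta=\kappa_\theta\beta_\theta$ for $\theta\in V$ and $a_\theta=0$ for $\theta\in U\setminus V$.

Adding an independent sequence does not decrease entropy, and $\int g^{-1}d\mu_{Q[\beta]}=1+2\sum|\beta_\theta|^2/g(\theta+)$. Hence $H_g(Q[\beta])$ is finite, and bounded for bounded $\beta$. By fact (b), for every continuous path $\beta(t)$,
\begin{equation}\label{mixH}
H_g\Big(\int_0^1Q[\beta(t)]\,dt\Big)=\int_0^1H_g(Q[\beta(t)])\,dt<\infty.
\end{equation}

\subsection{Proof of Theorem \ref{tres}}

Statement {\it ii)} implies {\it iii)} by fact (b), and it implies {\it iv)} by Varadhan's lemma.

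Let us show that {\it i)} implies {\it ii)}. Take a nonempty finite set $V\subset U$, and let
\[
\Gamma=\Big\{p\in\Z^V;\ \sum_{\theta\in V}p_\theta\theta=0\text{ in }\T\Big\}.
\]
By Kronecker's theorem, $K$ consists of the unimodular vectors $\kappa$ such that $\kappa^p=1$ for all $p\in\Gamma$. The real span of $\Gamma$ does not meet the simplex $\{p\geq0,\ \sum p_\theta=1\}$. Otherwise, the intersection would be a rational polytope and would have a rational vertex. A positive multiple of this vertex would belong to $\Gamma$, and $g$ would be resonant. Separating this subspace from the simplex, we find $\omega\in\R^V$ orthogonal to $\Gamma$ with $\omega_\theta>0$ for all $\theta$. Then $(e^{it\omega_\theta})_{\theta\in V}\in K$ for all real $t$.

Let $Q\in\cS$, and let $A$ be a profile of $Q$ which vanishes outside $[0,1]$. The function $A^M_\theta(t)=e^{iM\omega_\theta t}A_\theta(t)$ is again a profile of $Q$, and $\|P_-A^M\|\to0$ as $M\to\infty$. Thus $\Delta^V_{g+\eps}(Q)=0$ for all $V$ and $\eps$, which is {\it ii)}.

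It remains to prove that {\it iii)} and {\it iv)} both fail if $g$ is resonant. Write the resonance as $\sum_{\theta\in V}p_\theta\theta=0$ with $p_\theta\geq1$. Since $0\notin U$, we have $q\geq2$. Let $Q_t=Q[\beta(t)]$, where all the coordinates of $\beta(t)$ are equal to $e^{2\pi it}$. Multiplying profiles by $e^{2\pi it}$ shows that $\Delta_g(Q_t)=\Delta_g(Q_0)$.

Every profile $A$ of $Q_0$ on $V$ satisfies $|A_\theta|=1$ and $A^p=1$ almost everywhere on $[0,1]$. If there were such profiles with $D_{g+1}(A^j)\to0$, the functions $A^j\one_{[0,1]}$ would contradict Lemma \ref{lhardy}. Therefore
\begin{equation}\label{positive}
\Delta_g(Q_0)\geq\Delta_{g+1}^V(Q_0)>0.
\end{equation}

On the other hand, let $Q^*=\int_0^1Q_t\,dt$. For every integer $M\geq1$, we obtain a profile of $Q^*$ on any finite subset of $U$ by taking $A_\theta(t)=e^{2\pi iMt}\one_{[0,1]}(t)$ for $\theta\in V$ and $A_\theta=0$ otherwise. Letting $M\to\infty$, we get $\Delta_g(Q^*)=0$.

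Suppose that $I_g$ is affine. Divide $[0,1]$ into $N$ equal intervals, and let $Q_{N,t}$ be the average of the $Q_s$ over the interval containing $t$. Then $I_g(Q^*)=\int_0^1I_g(Q_{N,t})\,dt$ and $Q_{N,t}\to Q_t$. Lower semicontinuity, Fatou's lemma and \eqref{mixH} give
\[
H_g(Q^*)=I_g(Q^*)\geq\int_0^1I_g(Q_t)\,dt=H_g(Q^*)+\Delta_g(Q_0).
\]
This contradicts \eqref{positive}, so {\it iii)} fails.

Suppose now that {\it iv)} holds. By Varadhan's lemma, $I_g$ and $H_g$ have the same Fenchel--Legendre transform. By duality, the closed convex hull of $I_g$ is at most $H_g$. Hence there are finitely supported probability measures $\varpi_j$ on the set of stationary laws, whose barycenters tend to $Q_0$, such that $\limsup\int I_g\,d\varpi_j\leq H_g(Q_0)$. Since $I_g\geq0$ has compact level sets, the sequence $(\varpi_j)$ is tight. Each of its limit points has barycenter $Q_0$, and is equal to $\delta_{Q_0}$ because $Q_0$ is ergodic. By lower semicontinuity, $I_g(Q_0)\leq H_g(Q_0)<\infty$. This again contradicts \eqref{positive}.

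\subsection{Proof of Example \ref{ex}}

Here $U=\{-\theta_0\}$, and the first statement follows from Theorem \ref{tres}. Assume that $\theta_0$ has finite order $q$ in $\T$, so that $K$ is the group of $q$-th roots of unity. We have
\[
D_g(A)=\frac{\|P_-A\|^2}{\eps(1+\eps)}+\frac1{1+\eps}\int_{\R\setminus[0,1]}|A(t)|^2dt.
\]
Let $\beta(t)=(1-it/b)^{-1}$, with $b>0$ so large that $\re\beta^q\geq1/2$ on $[0,1]$. Set
\[
Q'=\int_0^1Q[\beta(t)]\,dt\qquad\text{and}\qquad Q=\frac12\big(Q'+Q[0]\big).
\]
The function $\beta$ is a profile of $Q'$ and $P_-\beta=0$. Thus $\Delta_g(Q')\leq\|\beta\|^2=\pi b$ for every $\eps$, while $\Delta_g(Q[0])=0$. Since $H_g$ is affine and finite at $Q'$ and $Q[0]$, it is enough to prove that $\Delta_g(Q)\to\infty$ as $\eps\to0$.

The set of profiles of $Q$ does not depend on $\eps$. If the claim were false, there would be profiles $A^j$, bounded in $L^2(\R)$, with $\|P_-A^j\|\to0$. Each $A^j$ vanishes on a set $E_j\subset[0,1]$ of measure $1/2$. Almost everywhere on $[0,1]\setminus E_j$, it satisfies $|A^j|\leq1$ and $\re(A^j)^q\geq1/2$.

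The functions $G_j=P_+A^j$ are bounded in $H^2$, and $\|G_j\|_{L^2(E_j)}\to0$. Fix $\zeta$ in the upper half-plane and let $\nu$ be its harmonic measure, so that $\inf_j\nu(E_j)>0$. Subharmonicity and Jensen's inequality give
\[
\log|G_j(\zeta)|\leq\int\log|G_j|\,d\nu\leq\nu(E_j)\log\Big(\frac1{\nu(E_j)}\int_{E_j}|G_j|\,d\nu\Big)+\int|G_j|\,d\nu\longrightarrow-\infty.
\]
Hence $G_j$ tends to $0$ pointwise in the half-plane, and thus weakly in $H^2$. Consequently, $A^j$ tends weakly to $0$ in $L^2(\R)$.

Let $\phi\in C_0^\infty((0,1),[0,1])$ be equal to $1$ on $[1/8,7/8]$. The commutator $[P_-,\phi]$ is compact, since its kernel is a multiple of the square integrable function $(\phi(t)-\phi(s))/(t-s)$. It follows that $\|P_-(\phi A^j)\|\to0$, and Lemma \ref{lhardy} gives $\int\phi^q(A^j)^q\to0$. But the real part of this integral is at least $1/8$. This contradiction completes the proof.

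\begin{thebibliography}{99}

\bibitem{Ba} A.~R. Barron, \emph{The strong ergodic theorem for densities: generalized Shannon--McMillan--Breiman theorem}, Ann. Probab. \textbf{13} (1985), 1292--1303.

\bibitem{BJ} J.~R. Baxter and N.~C. Jain, \emph{An approximation condition for large deviations and some applications}, Convergence in ergodic theory and probability, de Gruyter, 1996, 63--90.

\bibitem{BBB} B.~Bercu, J.-F. Bony and V.~Bruneau, \emph{Spectrum of the product of Toeplitz matrices with application in probability}, arXiv:0712.1302. See also \emph{Large deviations for Gaussian stationary processes and semi-classical analysis}, S\'eminaire de Probabilit\'es XLIV, Lecture Notes in Math. 2046, Springer, 2012.

\bibitem{BGR} B.~Bercu, F.~Gamboa and A.~Rouault, \emph{Large deviations for quadratic forms of stationary Gaussian processes}, Stochastic Process. Appl. \textbf{71} (1997), 75--90.

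\bibitem{BS} A.~B\"ottcher and B.~Silbermann, \emph{Analysis of Toeplitz operators}, second ed., Springer, 2006.

\bibitem{BL} H.~Brezis and E.~Lieb, \emph{A relation between pointwise convergence of functions and convergence of functionals}, Proc. Amer. Math. Soc. \textbf{88} (1983), 486--490.

\bibitem{BD95} W.~Bryc and A.~Dembo, \emph{On large deviations of empirical measures for stationary Gaussian processes}, Stochastic Process. Appl. \textbf{58} (1995), 23--34.

\bibitem{BD97} W.~Bryc and A.~Dembo, \emph{Large deviations for quadratic functionals of Gaussian processes}, J. Theoret. Probab. \textbf{10} (1997), 307--332.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large deviations techniques and applications}, second ed., Springer, 1998.

\bibitem{DV} M.~D. Donsker and S.~R.~S. Varadhan, \emph{Large deviations for stationary Gaussian processes}, Comm. Math. Phys. \textbf{97} (1985), 187--210.

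\bibitem{Ge} H.-O. Georgii, \emph{Gibbs measures and phase transitions}, de Gruyter, 1988.

\bibitem{GS} U.~Grenander and G.~Szeg\H o, \emph{Toeplitz forms and their applications}, University of California Press, 1958.

\bibitem{KP} M.~I. Kadec and A.~Pe\l czy\'nski, \emph{Bases, lacunary sequences and complemented subspaces in the spaces $L_p$}, Studia Math. \textbf{21} (1962), 161--176.

\bibitem{LN} C.~L\'eonard and J.~Najim, \emph{An extension of Sanov's theorem: application to the Gibbs conditioning principle}, Bernoulli \textbf{8} (2002), 721--743.

\bibitem{RS} S.~Roch and B.~Silbermann, \emph{Limiting sets of eigenvalues and singular values of Toeplitz matrices}, Asymptotic Anal. \textbf{8} (1994), 293--309.

\bibitem{SZ} Y.~Steinberg and O.~Zeitouni, \emph{On tests for normality}, IEEE Trans. Inform. Theory \textbf{38} (1992), 1779--1787.

\bibitem{ZS} M.~Zamparo and M.~Semeraro, \emph{Large deviations for quadratic functionals of stable Gauss--Markov chains and entropy production}, arXiv:2204.08059.

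\end{thebibliography}

\end{document}
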